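\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsthm,mathtools,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the limit theorem for quantile correlation regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How strongly two outcomes move together often depends on covariates and on the quantile levels at which the outcomes are compared. The quantile correlation regression of Zhang and Peng describes both effects, and its inference rests on the uniform consistency, linear representation and weak convergence of a two-step estimator. In this paper, we give a short and self-contained proof of this theorem under the original conditions. The scores of both steps are stacked into one vector, which is linearized once, in a shrinking ball around the true parameter. Each block of the vector is a subgradient of a convex function, so the local expansion locates all the estimators. The proof needs no preliminary consistency argument, no asymptotic theory of regression quantiles, and no theory of Glivenko--Cantelli or Donsker classes. It also establishes the existence of the estimator and bounds the remainder of the representation by $O_P\{n^{-1/4}(\log n)^{3/2}\}$.
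\end{abstract}

\noindent\textit{Keywords:} Bahadur representation; Conditional dependence; Convexity; Quantile correlation coefficient.

\section{Introduction}
\label{s:intro}

Paired outcomes are common in applied work. Examples are the birth weights of twins and the signals from two replicates of a sequencing experiment. A global summary such as Pearson's coefficient or Kendall's tau cannot tell whether the two outcomes agree more closely in the tails than in the center. Local measures are designed for this question. One of them is the correlation between the indicators that the outcomes fall below given quantiles, which appears in the quantilogram literature \citep{linton2007,han2016} and as the quantile dependence function of \citet{cmiel2020}.

When covariates are recorded, one also wants to know how they change the local dependence. \citet{li2014} introduced regression models for quantile-specific odds ratios. \citet{han2016} proved a functional limit theorem for the correlation of hits of linear regression quantiles in time series, without a regression model for the correlation itself. \citet{zhang2026} proposed such a model, with the Fisher link. They fit two marginal quantile regressions and insert the fitted joint hits into an estimating equation. Their main result, Theorem~2 of that paper, states that the solution is uniformly consistent, uniformly asymptotically linear, and asymptotically a Gaussian process.

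The customary route to a theorem of this kind has several stages. One first proves uniform consistency and then a uniform Bahadur representation for the marginal fits, as in \citet{angrist2006}. A uniform law of large numbers and an identifiability argument next give consistency of the second step. Stochastic equicontinuity of the joint hits and a further expansion give its representation. Finally, the influence functions are shown to form a Donsker class; see \citet[Chapters 5 and 19]{vaart1998} for these tools. Zhang and Peng defer their proof to a supplement that we have not seen, so our comparisons are with the published methods.

The methods closest to ours are the convexity arguments of \citet{pollard1991}, \citet{niemiro1992} and \citet{hjort1993}, which yield consistency and normality together. \citet{kato2009} extended them to processes, including the quantile regression process. His approach expands a criterion function to second order, and for the present problem a separate expansion of the fitted joint hits would still be required. We work with subgradients instead, in the manner of \citet{jureckova1977} and \citet{niemiro1992}, and we stack the equations of the two steps as in \citet{newey1984}. These devices are classical. The point of this paper is that, in combination, they reduce the whole theorem to a single expansion.

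Our first contribution is the resulting proof, which has the following features: (1) the marginal fits and the dependence fit are handled by the same deterministic lemma; (2) consistency is a by-product and is never proved separately; (3) one oscillation bound supplies both the expansion and the tightness; (4) the only limit theorems quoted are the multivariate central limit theorem and the basic facts on weak convergence in $\ell^\infty$. Our second contribution comes at no extra cost. The proof shows that, with probability tending to one, the estimating equation is solvable at all quantile levels simultaneously, and it gives a rate for the remainder.

Section~\ref{s:method} recalls the model and states the theorem. Section~\ref{s:score} introduces the stacked score and three auxiliary results, and Section~\ref{s:con} closes with a brief discussion. All proofs are given in full in the supplementary material at the end of the paper.

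\section{Statistical Model and Method}
\label{s:method}

\subsection{Quantile correlation regression}

The setting is that of \citet{zhang2026}. Let $(Y_1,Y_2)$ be continuous outcomes and $\bZ$ a covariate vector. Let $\bZ_1,\bZ_2,\bZ_3$ be possibly overlapping subvectors of $\bZ$, each containing an intercept. Write $F(\cdot,\cdot|\bZ)$ for the conditional joint distribution function and $F_1(\cdot|\bZ)$, $F_2(\cdot|\bZ)$ for its margins. The conditional quantiles are assumed linear,
\begin{equation}
\label{eqn:marginal}
Q_{\tau_j}(Y_j|\bZ)=\bZ_j^\top\bbeta_{j0}(\tau_j),\qquad \tau_j\in(0,1),\quad j=1,2.
\end{equation}
In particular, the law of $Y_j$ given $\bZ$ depends only on $\bZ_j$. For $\btau=(\tau_1,\tau_2)$ in a compact set $\D\subset(0,1)^2$, put $\sigma(\btau)=\{\tau_1(1-\tau_1)\tau_2(1-\tau_2)\}^{1/2}$. The conditional quantile correlation coefficient is
\[
\operatorname{qcc}(\btau|\bZ)=\frac{F\{Q_{\tau_1}(Y_1|\bZ),Q_{\tau_2}(Y_2|\bZ)|\bZ\}-\tau_1\tau_2}{\sigma(\btau)},
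\]
and the regression model equates its Fisher transform with $\bZ_3^\top\bgamma_0(\btau)$. Equivalently, for $\btau\in\D$,
\begin{equation}
\label{eqn:model}
F\{\bZ_1^\top\bbeta_{10}(\tau_1),\bZ_2^\top\bbeta_{20}(\tau_2)|\bZ\}=g(\bZ_3^\top\bgamma_0(\btau),\btau),
\qquad g(x,\btau)=\tau_1\tau_2+\sigma(\btau)\tanh x.
\end{equation}

\subsection{Two-step estimating equation estimator}

Let $\En$ denote the average over a sample of size $n$, and let $\Gn=\sqrt n(\En-\E)$. Put $\psi_\tau(x)=\tau-I(x\le 0)$ and $\rho_\tau(x)=x\psi_\tau(x)$. For $\bbeta=(\bbeta_1,\bbeta_2)$, the joint hit is
\[
A(\bbeta)=I(Y_1\le \bZ_1^\top\bbeta_1,\ Y_2\le \bZ_2^\top\bbeta_2).
\]
In the first step, $\widehat\bbeta_j(\tau_j)$ is any minimizer of $\En\rho_{\tau_j}(Y_j-\bZ_j^\top\bbeta_j)$ \citep{koenker1978}. In the second step, with $\widehat\bbeta=(\widehat\bbeta_1(\tau_1),\widehat\bbeta_2(\tau_2))$, the estimator $\widehat\bgamma(\btau)$ is any root in $\bgamma$ of
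\begin{equation}
\label{eqn:ee}
U_n(\widehat\bbeta,\bgamma,\btau)=\En\big[\bZ_3\{A(\widehat\bbeta)-g(\bZ_3^\top\bgamma,\btau)\}\big]=0.
\end{equation}

\subsection{Asymptotic properties}

We use the regularity conditions of \citet{zhang2026}. Bounds on derivatives are uniform in all arguments, including the covariates, and $g'=\partial g/\partial x$.

\begin{description}
\item[(C1)] (Sampling). The observations are independent copies of $(Y_1,Y_2,\bZ)$, and $\bZ$ is bounded.

\item[(C2)] (Margins). For $j=1,2$: (i) the conditional density $f_j(y|\bZ_j)$ has a bounded and continuous derivative in $y$; (ii) the matrix $B_j(b)=\E[f_j(\bZ_j^\top b|\bZ_j)\bZ_j\bZ_j^\top]$ is positive definite at $b=\bbeta_{j0}(\tau_j)$ for each $\btau\in\D$; (iii) these values $\bbeta_{j0}(\tau_j)$ lie in a compact set $\mathcal B_j$.

\item[(C3)] (Dependence coefficients). The values $\bgamma_0(\btau)$, $\btau\in\D$, lie in a compact set, and the smallest eigenvalue of $J(\btau)=\E[g'(\bZ_3^\top\bgamma_0(\btau),\btau)\bZ_3\bZ_3^\top]$ is bounded away from zero on $\D$.

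\item[(C4)] (Joint distribution). With $h_j=\partial F(y_1,y_2|\bZ)/\partial y_j$, the functions $\partial h_j/\partial y_j$, $j=1,2$, have bounded and continuous derivatives.
\end{description}

The original list also asks that $\bgamma_0$ be bounded and $J(\btau)$ invertible, both of which follow from (C3). We write $J$ with $\bZ_3$, the subvector that multiplies $\bgamma$. Condition (C2)(ii) is only pointwise in $\btau$, and (C4) states no bound on a joint density. We do not strengthen either of them.

Abbreviate $B_j(\btau)=B_j(\bbeta_{j0}(\tau_j))$ and $\bbeta_0(\btau)=(\bbeta_{10}(\tau_1),\bbeta_{20}(\tau_2))$, and define
\begin{align*}
P_j(\btau)&=\E\big[\bZ_3\bZ_j^\top h_j\{\bZ_1^\top\bbeta_{10}(\tau_1),\bZ_2^\top\bbeta_{20}(\tau_2)|\bZ\}\big],
\qquad
\pi_j(\tau_j)=\bZ_j\psi_{\tau_j}\{Y_j-\bZ_j^\top\bbeta_{j0}(\tau_j)\},\\
\xi(\btau)&=\bZ_3\big\{A(\bbeta_0(\btau))-g(\bZ_3^\top\bgamma_0(\btau),\btau)\big\}+\sum_{j=1}^2P_j(\btau)B_j(\btau)^{-1}\pi_j(\tau_j).
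\end{align*}
Let $\xi_i(\btau)$ be the value of $\xi(\btau)$ at the $i$th observation. Probabilities and expectations are outer ones wherever measurability is in doubt.

\begin{theorem}
\label{thm:main}
Assume \eqref{eqn:marginal}, \eqref{eqn:model} and (C1)--(C4). With probability tending to one, the estimators exist for all $\btau\in\D$. For any choice of minimizers and roots, the following statements hold as $n\to\infty$.
\begin{description}
\item[(1)] (Consistency). $\sup_{\btau\in\D}\|\widehat\bgamma(\btau)-\bgamma_0(\btau)\|=O_P(n^{-1/2})=o_P(1)$.

\item[(2)] (Weak convergence). Uniformly in $\btau\in\D$,
\[
\sqrt n\{\widehat\bgamma(\btau)-\bgamma_0(\btau)\}=J(\btau)^{-1}n^{-1/2}\sum_{i=1}^n\xi_i(\btau)+O_P\{n^{-1/4}(\log n)^{3/2}\}.
\]
The left side converges weakly in $\ell^\infty(\D)$ to a tight centered Gaussian process $G$ with covariance function
\[
\Sigma(\btau,\btau')=J(\btau)^{-1}\E[\xi(\btau)\xi(\btau')^\top]J(\btau')^{-1}.
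\]
\end{description}
\end{theorem}

\noindent\textbf{Remark 1} (Relation to the original statement). With $o_P(1)$ in place of the two rates, this is Theorem~2 of \citet{zhang2026}. The power $n^{-1/4}$ is the one found by \citet{bahadur1966} for sample quantiles; we have not optimized the logarithm. On the event, of vanishing probability, that $\widehat\bgamma$ is undefined or unbounded on $\D$, it may be set to zero.

\section{The Stacked Score}
\label{s:score}

\subsection{Convexity and triangular structure}

Let $\btheta=(\bbeta_1,\bbeta_2,\bgamma)$, with true value $\btheta_0(\btau)$. We treat $t=(\btheta,\btau)\in\R^d$ as a free Euclidean parameter, and define the stacked score and its population Jacobian by
\[
\varphi_t=
\begin{pmatrix}
\bZ_1\{I(Y_1\le\bZ_1^\top\bbeta_1)-\tau_1\}\\
\bZ_2\{I(Y_2\le\bZ_2^\top\bbeta_2)-\tau_2\}\\
\bZ_3\{g(\bZ_3^\top\bgamma,\btau)-A(\bbeta)\}
\end{pmatrix},
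\qquad
M(\btau)=
\begin{pmatrix}
B_1(\btau)&0&0\\
0&B_2(\btau)&0\\
-P_1(\btau)&-P_2(\btau)&J(\btau)
\end{pmatrix}.
\]
The key fact is that, for $\btau\in\D$, \emph{each block of $\En\varphi_t$ is a subgradient of a convex function of the corresponding block of $\btheta$}. For $j=1,2$, this function is the check loss $\En\rho_{\tau_j}(Y_j-\bZ_j^\top\bbeta_j)$. The third block, $-U_n(\bbeta,\bgamma,\btau)$, is the gradient of the smooth convex function
\begin{equation}
\label{eqn:potential}
\bgamma\longmapsto\En\big[\sigma(\btau)\log\cosh(\bZ_3^\top\bgamma)+\{\tau_1\tau_2-A(\bbeta)\}\bZ_3^\top\bgamma\big].
\end{equation}
Hence the roots of \eqref{eqn:ee} are exactly the minimizers of \eqref{eqn:potential} at $\bbeta=\widehat\bbeta$.

\subsection{Auxiliary results}

Fix a cube $K=[-N,N]^d$, with $N$ an integer, that contains $(\btheta_0(\btau)+u,\btau)$ for all $\btau\in\D$ and $\|u\|\le1$. To define $\varphi_t$ on all of $K$, choose $\eta>0$ with $\D\subset[\eta,1-\eta]^2$ and truncate the arguments of $\sigma$ to $[\eta,1-\eta]$. This makes $\sigma$ Lipschitz and changes nothing on $\D$. Below, $C$ denotes a positive constant that depends only on the model, $\D$ and $K$, and may change at each occurrence.

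The first lemma is deterministic. It is a subgradient version of Lemma~2 of \citet{hjort1993}.

\begin{lemma}[Location of minimizers]
\label{lem:convex}
Let $L:\R^k\to\R$ be convex, with a subgradient $S(u)$ at each $u$. Let $H$ be a symmetric matrix with eigenvalues at least $c>0$, let $a\in\R^k$, and let $\varepsilon>0$. If
\[
\|S(u)-H(u-a)\|<c\varepsilon\quad\text{whenever }\|u-a\|=\varepsilon,
\]
then $L$ has a minimizer, and every minimizer is within distance $\varepsilon$ of $a$.
\end{lemma}

The other two lemmas describe the mean and the fluctuation of the score, under the assumptions of Theorem~\ref{thm:main}.

\begin{lemma}[Mean of the score]
\label{lem:mean}
(i) The densities $f_j$ are bounded, and for $\btau\in\D$ and $\|u\|\le1$,
\[
\|\E\varphi_{(\btheta_0(\btau)+u,\btau)}-M(\btau)u\|\le C\|u\|^{3/2}.
\]
(ii) There is $c>0$ such that the diagonal blocks of $M(\btau)$ have eigenvalues at least $c$ for all $\btau\in\D$. Both $M$ and $M^{-1}$ are bounded on $\D$.
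\end{lemma}

\begin{lemma}[Oscillation of the score]
\label{lem:osc}
Let $\omega_n(\delta)$ be the supremum of $\|\Gn(\varphi_s-\varphi_t)\|$ over $s,t\in K$ with $\|s-t\|_\infty\le\delta$. Then
\[
\E\omega_n(\delta)\le C\sqrt\delta\,\log(1/\delta),\qquad 1/n\le\delta\le1/2.
\]
\end{lemma}

\noindent\textbf{Remark 2} (Why no consistency step is needed). Lemmas~\ref{lem:mean} and~\ref{lem:osc} linearize the score in a deterministic ball of radius $n^{-1/2}\log n$, without reference to any estimator. The root of the linearized score is of order $n^{-1/2}$ and so lies well inside this ball. Lemma~\ref{lem:convex} then confines the estimators, one block after another, to small balls around that root. The marginal scores are used only on the surrounding spheres, so we also avoid showing that they nearly vanish at $\widehat\bbeta_j$.

\section{Conclusion}
\label{s:con}

We have derived the limit theorem for quantile correlation regression from one local expansion of a stacked score. Convexity within each block and the triangular form of the Jacobian turn this expansion into existence, uniform consistency and a linear representation at once.

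The Fisher link enters only through the smoothness of $g$ and its monotonicity in $x$, so the argument is not tied to this choice. Two directions remain for further study. For dependent observations, Lemma~\ref{lem:osc} and the central limit theorem would have to be replaced. For nonparametric marginal fits, the parameter set is no longer a cube of fixed dimension, and new bounds would be needed.

\section*{SUPPLEMENTARY MATERIAL}

\appendix
\section{Proofs of the Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:convex}}

On the sphere $\|u-a\|=\varepsilon$ we have $(u-a)^\top S(u)>c\varepsilon^2-c\varepsilon^2=0$. Any point outside the closed ball has the form $v=u+x(u-a)$ with $u$ on the sphere and $x>0$, and
\[
L(v)\ge L(u)+x(u-a)^\top S(u)>L(u).
\]
So no such point is a minimizer, and the minimum of the continuous function $L$ over the closed ball is global. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

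(i) We use Landau's inequality: if $|v|\le\alpha$ and $|v''|\le\alpha'$ on $\R$, then $|v'|\le2\sqrt{\alpha\alpha'}$. It holds because Taylor's formula gives $|v'|\le2\alpha/x+\alpha'x/2$ for every $x>0$.

Suppress the conditioning on $\bZ$. Applied to $F_j$, the inequality and (C2)(i) give $f_j\le C$. Hence $F$ is Lipschitz and $0\le h_j\le C$. Applied to $y_j\mapsto h_j$, the inequality and (C4) give $|\partial^2F/\partial y_j^2|\le C$. Applied to $y_1\mapsto F(y_1,y_2+x_2)-F(y_1,y_2)$, it then gives
\[
|h_1(y_1,y_2+x_2)-h_1(y_1,y_2)|\le C|x_2|^{1/2}.
\]
Expanding first in $y_1$ and then in $y_2$, we obtain, for $x,y\in\R^2$,
\[
|F(y+x)-F(y)-h_1(y)x_1-h_2(y)x_2|\le C\big(x_1^2+x_2^2+|x_1||x_2|^{1/2}\big).
\]
The functions $F_j$ and $g(\cdot,\btau)$ have bounded second derivatives, so their first-order expansions have quadratic remainders. Now the blocks of $\E(\varphi_t|\bZ)$ are
\[
\bZ_j\{F_j(\bZ_j^\top\bbeta_j)-\tau_j\},\quad j=1,2,
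\qquad
\bZ_3\{g(\bZ_3^\top\bgamma,\btau)-F(\bZ_1^\top\bbeta_1,\bZ_2^\top\bbeta_2)\}.
\]
They vanish at $\btheta_0(\btau)$ by \eqref{eqn:marginal} and \eqref{eqn:model}. Since $\bZ$ is bounded, inserting the expansions and taking expectations proves (i).

(ii) For $J$, the eigenvalue bound is (C3). For $j=1,2$, let $m_j(b,\btau)=\E[\bZ_j\{F_j(\bZ_j^\top b)-\tau_j\}]$. This function is continuous, and its derivative in $b$ is the continuous positive semidefinite matrix $B_j(b)$. Suppose $m_j(b,\btau)=0$ with $\btau\in\D$, and put $v=b-\bbeta_{j0}(\tau_j)$. Then
\[
0=v^\top\{m_j(b,\btau)-m_j(\bbeta_{j0}(\tau_j),\btau)\}=\int_0^1v^\top B_j(\bbeta_{j0}(\tau_j)+xv)\,v\,dx.
\]
The integrand must vanish at $x=0$, so $v=0$ by (C2)(ii). Thus $\{(\bbeta_{j0}(\tau_j),\btau):\btau\in\D\}$ is the zero set of $m_j$ in $\mathcal B_j\times\D$, and is therefore compact. The smallest eigenvalue of $B_j(b)$ is continuous and positive on this set, so it has a positive minimum.

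Finally, $M$ is bounded because $f_j$, $h_j$, $g'$ and $\bZ$ are. As $M$ is block triangular and its diagonal blocks have bounded inverses, $M^{-1}$ is bounded too. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}

This is the classical dyadic chaining argument, with local envelopes of the kind used by \citet{huber1967}. It suffices to treat one coordinate of $\varphi_t$, which we again call $\varphi_t$. If $s$ and $t=(\bbeta_1,\bbeta_2,\bgamma,\btau)$ are in $K$ and $\|s-t\|_\infty\le\delta\le1$, then
\begin{equation}
\label{eqn:envelope}
|\varphi_s-\varphi_t|\le e_{t,\delta}:=C\Big\{\delta+\sum_{j=1}^2I(|Y_j-\bZ_j^\top\bbeta_j|\le C\delta)\Big\},
\qquad \E e_{t,\delta}\le C\delta,
\end{equation}
because $\bZ$ and the $f_j$ are bounded and $g$ is Lipschitz on bounded sets. After dividing by a constant, we may assume $e_{t,\delta}\le1$.

Let $m=\lfloor\log_2n\rfloor$. For $1\le k\le m$, let $\Delta_k$ be the maximum of $|\Gn w|$ over the functions $w=\varphi_s-\varphi_t$ and $w=e_{t,2^{-k}}$, where $s,t\in K\cap2^{-k}\mathbb Z^d$ and $\|s-t\|_\infty\le2^{-k}$. There are at most $C2^{kd}$ such functions, and each satisfies $|w|\le1$ and $\E w^2\le C2^{-k}$. Take $\lambda=2^{k/2}\le\sqrt n$. Independence and the bound $\exp(x)\le1+x+x^2$ for $|x|\le1$ give
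\[
\E\exp(\pm\lambda\Gn w)\le\exp(\lambda^2\E w^2)\le C.
\]
By Jensen's inequality, $\exp(\lambda\E\Delta_k)\le\E\exp(\lambda\Delta_k)\le C2^{kd}$. Hence
\begin{equation}
\label{eqn:level}
\E\Delta_k\le Ck2^{-k/2}.
\end{equation}

For $t\in K$, let $t_k$ be $t$ rounded down, coordinate by coordinate, to $2^{-k}\mathbb Z^d$. The points $t_{k-1}$ and $t_k$ both belong to this grid, and $\|t_k-t_{k-1}\|_\infty\le2^{-k}$. At the finest level, \eqref{eqn:envelope} gives
\[
|\Gn(\varphi_t-\varphi_{t_m})|\le\Gn e_{t_m,2^{-m}}+2\sqrt n\,\E e_{t_m,2^{-m}}\le\Delta_m+Cn^{-1/2}.
\]
Given $\delta\in[1/n,1/2]$, let $l=\lfloor\log_2(1/\delta)\rfloor$, so that $1\le l\le m$. If $\|s-t\|_\infty\le\delta$, then $\|s_l-t_l\|_\infty\le2^{-l}$. Summing along the path $s,s_m,\ldots,s_l,t_l,\ldots,t_m,t$ yields
\[
\omega_n(\delta)\le4\sum_{k=l}^m\Delta_k+Cn^{-1/2}.
\]
By \eqref{eqn:level}, the right side has mean at most $Cl2^{-l/2}\le C\sqrt\delta\log(1/\delta)$. \qed

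\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1} (The linear term). Define
\[
S_n(u,\btau)=\En\varphi_{(\btheta_0(\btau)+u,\btau)},\qquad a(\btau)=-M(\btau)^{-1}S_n(0,\btau).
\]
Solving the triangular system gives the three blocks of $a$:
\begin{equation}
\label{eqn:blocks}
a_j(\btau)=B_j(\btau)^{-1}\En\pi_j(\tau_j),\quad j=1,2,
\qquad a_3(\btau)=J(\btau)^{-1}\En\xi(\btau).
\end{equation}

We recall the basic criterion for weak convergence \citep[Theorem 18.14]{vaart1998}. A sequence of bounded processes converges in $\ell^\infty$ to a tight limit if its finite-dimensional distributions converge and, for all $\epsilon,\epsilon'>0$, the index set has a finite partition such that the probability of an oscillation of at least $\epsilon$ within some cell has limit superior at most $\epsilon'$. For $\{\Gn\varphi_t:t\in K\}$, the first condition is the multivariate central limit theorem. The second follows from Lemma~\ref{lem:osc} and Markov's inequality, on cutting $K$ into small cubes. So this process converges to a tight centered Gaussian process with the same covariance.

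By Lemma~\ref{lem:mean}(i) with $u=0$, we have $\sqrt n\,a(\btau)=-M(\btau)^{-1}\Gn\varphi_{(\btheta_0(\btau),\btau)}$. By Lemma~\ref{lem:mean}(ii), this is the image of the preceding process under a bounded linear map from $\ell^\infty(K)$ to $\ell^\infty(\D)$. The continuous mapping theorem and \eqref{eqn:blocks} now give
\begin{equation}
\label{eqn:clt}
\sup_{\btau\in\D}\|a(\btau)\|=O_P(n^{-1/2}),\qquad \sqrt n\,a_3\rightsquigarrow G\quad\text{in }\ell^\infty(\D),
\end{equation}
where $G$ is tight, centered and Gaussian with covariance function $\Sigma$.

\medskip
\noindent\textbf{Step 2} (The expansion). Let $r_n=n^{-1/2}\log n$, with $n$ so large that $1/n\le r_n\le1/2$. We have the identity
\[
S_n(u,\btau)-M(\btau)\{u-a(\btau)\}
=n^{-1/2}\Gn\big\{\varphi_{(\btheta_0(\btau)+u,\btau)}-\varphi_{(\btheta_0(\btau),\btau)}\big\}
+\big\{\E\varphi_{(\btheta_0(\btau)+u,\btau)}-M(\btau)u\big\}.
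\]
By Lemma~\ref{lem:mean}(i), for all $\btau\in\D$ and $\|u\|\le r_n$,
\begin{equation}
\label{eqn:expansion}
\|S_n(u,\btau)-M(\btau)\{u-a(\btau)\}\|\le R_n:=n^{-1/2}\omega_n(r_n)+Cr_n^{3/2}.
\end{equation}
Since $n^{-1/2}\log(1/r_n)\le r_n$, Lemma~\ref{lem:osc} gives $R_n=O_P(r_n^{3/2})$.

\medskip
\noindent\textbf{Step 3} (The estimators). Take $c$ from Lemma~\ref{lem:mean}(ii), and let $\kappa$ bound the operator norms of $P_1$ and $P_2$ on $\D$. Put
\[
\varepsilon_1=\varepsilon_2=2R_n/c,\qquad \varepsilon_3=2(R_n+2\kappa\varepsilon_1)/c.
\]
These radii are positive, do not depend on $\btau$, and are $O_P(r_n^{3/2})$. Together with \eqref{eqn:clt}, this shows that the event
\[
\sup_{\btau\in\D}\|a(\btau)\|+\varepsilon_1+\varepsilon_2+\varepsilon_3\le r_n
\]
has probability tending to one. Work on this event, fix any $\btau\in\D$, and drop it from the notation. Then \eqref{eqn:expansion} applies to every $u=(u_1,u_2,u_3)$ with $\|u_j-a_j\|\le\varepsilon_j$ for $j=1,2,3$.

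For $j=1,2$, the $j$th block of $S_n(u)$ depends only on $u_j$ and is a subgradient of the check loss at $\bbeta_{j0}+u_j$. On the sphere $\|u_j-a_j\|=\varepsilon_j$, it differs from $B_j(u_j-a_j)$ by at most $R_n<c\varepsilon_j$. By Lemma~\ref{lem:convex}, a minimizer $\widehat\bbeta_j$ exists, and for every choice of it, $\widehat u_j=\widehat\bbeta_j-\bbeta_{j0}$ satisfies $\|\widehat u_j-a_j\|\le\varepsilon_j$.

The third block of $S_n(\widehat u_1,\widehat u_2,u_3)$ is the gradient of \eqref{eqn:potential}, with $\bbeta=\widehat\bbeta$, at $\bgamma_0+u_3$. On the sphere $\|u_3-a_3\|=\varepsilon_3$, it differs from $J(u_3-a_3)$ by at most
\[
R_n+\sum_{j=1}^2\|P_j(\widehat u_j-a_j)\|\le R_n+2\kappa\varepsilon_1<c\varepsilon_3.
\]
By Lemma~\ref{lem:convex} again, \eqref{eqn:ee} has a root, and every root satisfies $\|\widehat\bgamma-\bgamma_0-a_3\|\le\varepsilon_3$. As $\btau$ was arbitrary,
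\[
\sup_{\btau\in\D}\sqrt n\,\|\widehat\bgamma(\btau)-\bgamma_0(\btau)-a_3(\btau)\|\le\sqrt n\,\varepsilon_3=O_P\{n^{-1/4}(\log n)^{3/2}\}.
\]
With \eqref{eqn:blocks}, this is the representation in (2). With \eqref{eqn:clt} and Slutsky's lemma, it gives (1) and the weak convergence. \qed

\end{document}
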